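# Do sparse differential networks exist in Gaussian copula models?

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Ji, Xie, Zhang and Xue (2018) estimate the difference of two inverse correlation matrices of order $p$, assuming that it has fewer than $p$ nonzero entries. We ask when such a difference exists. For almost every baseline correlation matrix, the assumption holds only if nothing changes or one variable reverses its sign. For a generic baseline on a given graph, the size of the smallest differential network is controlled by vertex connectivity. Leaving the diagonal unrestricted restores existence, but not the parametric rate: with one changed edge and condition number $K$, the minimax Frobenius error in high dimension is $n^{-\Theta(1/\sqrt K)}$. Part A states the results and Part B proves them.

# Part A: Theoretical analysis

In a Gaussian copula model, the two groups are described by correlation matrices $\Sigma^X,\Sigma^Y$ with inverses $\Omega^X,\Omega^Y$. The differential network $\Delta_0=\Omega^Y-\Omega^X$ satisfies $\Sigma^X\Delta_0\Sigma^Y=\Sigma^X-\Sigma^Y$. The unit diagonals therefore impose $p$ equations,

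$$\operatorname{diag}(\Sigma^X\Delta_0\Sigma^Y)=0. \tag{A.1}$$

These equations are absent from the Gaussian model of Zhao et al. (2014), in which any small sparse matrix may be added to a precision matrix. The sparsity assumption has nevertheless been carried over to copula models (Xu and Gu, 2016; He et al., 2018; Nikahd and Motahari, 2024). Sections 1 and 2 study its compatibility with (A.1). Section 3 gives the statistical cost of the natural relaxation.

Throughout, covariance and correlation matrices are positive definite, and $N=p(p+1)/2$. For symmetric $\Delta$, let $s(\Delta)$ count the nonzero entries on or above the diagonal. This is the count used in the proofs of He et al., whose Condition (C1) requires $s(\Delta_0)<p$ and bounded $|\Delta_0|_1$. Entrywise norms are written $|\cdot|_q$, and $|\cdot|_0$ counts nonzero entries. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the largest absolute column sum and $\circ$ for the entrywise product. The operator $\operatorname{diag}$ extracts a diagonal and $\operatorname{Diag}$ forms a diagonal matrix. "Almost every" refers to Lebesgue measure on the free entries.

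## 1 Theoretical properties for dense baseline networks

The first theorem lists all differential networks allowed by $s(\Delta_0)<p$ at a generic baseline.

**Theorem 1.1.** Let $p\ge2$. For almost every correlation matrix $\Sigma^X$, the following hold.

(a) A correlation matrix $\Sigma^Y$ satisfies $s(\Delta_0)<p$ if and only if it equals $\Sigma^X$ or is obtained from $\Sigma^X$ by reversing the sign of one variable.

(b) If $p\ge3$, some correlation matrix $\Sigma^Y$ has $s(\Delta_0)=p$.

(c) Every set of more than $p$ positions on or above the diagonal is the exact support of $\Delta_0$ for some correlation matrix $\Sigma^Y$.

Thus (C1) stops exactly where nontrivial differential networks begin. Counting equations does not prove this. Sign reversals solve the $p$ equations (A.1) with only $p-1$ unknowns, and the difficulty is to exclude every other such solution.

Part (a) belongs to a more general trade-off, analogous to the uncertainty principles of Donoho and Huo (2001).

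**Theorem 1.2.** Let $p\ge2$. For almost every positive definite $\Omega$ and every $\Delta\ne0$ with $\Omega+\Delta$ positive definite,

$$s(\Delta)+\big|\operatorname{diag}\{(\Omega+\Delta)^{-1}-\Omega^{-1}\}\big|_0\ \ge\ p-1.$$

Equality is attained for each value $0,\dots,p-2$ of the second term. Moreover, $\Delta\mapsto\operatorname{diag}\{(\Omega+\Delta)^{-1}\}$ is injective on the matrices with $s(\Delta)\le(p-2)/2$ and $\Omega+\Delta$ positive definite.

A sparse change to a generic Gaussian network therefore alters nearly all marginal variances, and given the baseline those variances determine the change.

Both theorems rest on a dimension bound that holds for every $\Delta$. On the open set where $\Omega$ and $\Omega+\Delta$ are positive definite, define

$$F_\Delta(\Omega)=\operatorname{diag}\{(\Omega+\Delta)^{-1}-\Omega^{-1}\}.$$

Put $\epsilon(\Delta)=1$ if $\Delta$ has rank two and zero diagonal, and $\epsilon(\Delta)=0$ otherwise.

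**Theorem 1.3.** For $p\ge1$ and every symmetric $\Delta\neq0$, each level set of $F_\Delta$ has dimension at most $N-p+\epsilon(\Delta)$.

The closest earlier result we know is that a correlation matrix is determined by the off-diagonal entries of its inverse, which may be chosen freely. This is an instance of the mixed parametrization of exponential families; see Améndola and Zwiernik (2021) and Zwiernik (2023). It shows that a nonzero $\Delta_0$ cannot be diagonal, but does not say how many entries $\Delta_0$ must have.

## 2 Theoretical properties for sparse baseline networks

Baselines with structural zeros form a null set, so they need separate treatment. Let $H$ be a connected graph on $p\ge2$ vertices, with vertex connectivity $\kappa$ and edge connectivity $\kappa'$. Let $\mathcal M_H$ be the set of positive definite matrices that vanish at the non-edges of $H$. Define

$$s^*(\Omega)=\min\{s(\Delta):\Delta\ne0,\ F_\Delta(\Omega)=0\}.$$

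This number is unchanged by rescaling variables. It is the size of the smallest nonzero differential network when $\Sigma^X$ is the correlation matrix of $\Omega^{-1}$.

**Theorem 2.1.** For almost every $\Omega\in\mathcal M_H$,

$$\frac{\kappa}{2}<s^*(\Omega)\le\min\left\{\kappa',\binom{\kappa+3}{2}\right\}.$$

If $H$ is the union of two cliques that share $\kappa$ vertices and each have more than $\binom{\kappa+2}{2}$ vertices, then $s^*(\Omega)\ge\binom{\kappa+2}{2}$ almost everywhere.

Along a sequence of graphs, generic baselines thus admit nonzero differential networks of bounded size if and only if the vertex connectivity is bounded. The lower bound is within a factor two whenever $\kappa=\kappa'$. The quadratic upper bound is asymptotically attained.

The lower bounds come from the following structural statement.

**Theorem 2.2.** For almost every $\Omega\in\mathcal M_H$, every $\Delta\ne0$ with $F_\Delta(\Omega)=0$ has these properties.

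(a) Either $s(\Delta)\ge\kappa$, or $\Delta$ has at least $\kappa+2$ nonzero rows.

(b) The matrices $(\Omega+\Delta)^{-1}$ and $\Omega^{-1}$ agree on $U\times U$ for every clique $U$ of $H$ with $|U|\ge s(\Delta)+2$.

By (b), a sparse differential network cannot alter any correlation inside a large, fully connected module, wherever its edges lie.

## 3 Theoretical properties for an unrestricted diagonal

The natural response is to count only edges, that is, off-diagonal entries. Any change of edges is then possible, and (A.1) forces the diagonal of $\Delta_0$. To measure the effect, let $\mathcal C(p,K)$ be the class of pairs of correlation matrices satisfying the following conditions.

**(D1)** Both matrices have condition number at most $K$.

**(D2)** $\Delta_0$ has at most one nonzero entry strictly above the diagonal, of absolute value at most $1$.

**(D3)** All off-diagonal correlations have absolute value at most $1/5$.

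Condition (D3) implies the incoherence condition (C2) of He et al. with $s=1$. Below, $c$ and $C$ are positive constants that depend only on $K$. Each group has $n$ independent observations.

**Theorem 3.1.** Let $K\ge108$.

(a) Suppose $p\ge Cn^2$. For every estimator $\widehat\Delta$, even one given the latent Gaussian data, some pair in $\mathcal C(p,K)$ has

$$P\big(\|\widehat\Delta-\Delta_0\|_F\ge c\,n^{-6/\sqrt K}\big)\ge1/2.$$

(b) Suppose $n>\log p$. For continuous copula data there is an estimator $\widetilde\Delta$, computed from Kendall's tau by linear programming, such that for every pair in $\mathcal C(p,K)$,

$$\|\widetilde\Delta-\Delta_0\|_F\le C(\log p/n)^{1/(6\sqrt K)}$$

with probability at least $1-4p^{-2}$.

When $p\ge Cn^2$ grows polynomially in $n$, the minimax exponent is therefore of order $1/\sqrt K$. For $K>144$, no estimator attains $\sqrt{\log p/n}$ in this regime. In particular, the Frobenius bound of He et al. does not survive exempting the diagonal from (C1).

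The $\ell_1$ requirement in (C1) can also fail by a power of $p$.

**Theorem 3.2.** For $K\ge108$ and $p\ge C$,

$$c\,p^{1/2-3/\sqrt K}\le\sup_{\mathcal C(p,K)}|\Delta_0|_1\le C\,p^{1/2-1/(3\sqrt K)}.$$

Both upper bounds follow from an approximation property of the forced diagonal.

**Theorem 3.3.** Suppose (D1) holds with $K\ge9$, and $\sum_{j<k}|(\Delta_0)_{jk}|\le1$. For every $M\ge1$ we can write $\Delta_0=\Delta_1+\operatorname{Diag}(z)$ with

$$|\Delta_1|_1\le17K^2M,\qquad |z|_2\le4KM^{-1/\sqrt K},\qquad |z|_\infty\le M^{-1-2/\sqrt K}.$$

**Remark 3.4.** These results concern the scope of the hypotheses of He et al. and do not contradict their theorems. Sections 1 and 2 are statements about the latent matrices, so they apply equally to binary and mixed data. The loss in Theorem 3.1(a) is carried by the diagonal, and that theorem does not rule out recovery of the edges. We do not determine the best constants in the exponents, or whether $\kappa/2<s^*$ can be improved to $\kappa\le s^*$.

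# Part B: Proofs of Main Theorems

We use standard facts about semialgebraic sets (Bochnak et al., 1998). Semialgebraic maps do not increase dimension. The dimension of a set is at most that of its image plus the largest fibre dimension. A subset of $\mathbb R^N$ of dimension below $N$ is null.

Given a partition $(L,R)$ of the variables and $\Sigma=\Omega^{-1}$, put $P=(\Sigma_{LL})^{-1}$, $B=\Sigma_{RL}P$ and $Q=\Omega_{RR}$. These are rational coordinates on the positive definite cone, with $P,Q$ positive definite and $B$ arbitrary:

$$\Omega=\begin{pmatrix}P+B^\top QB&-B^\top Q\\-QB&Q\end{pmatrix},\qquad \Sigma_{RR}=Q^{-1}+BP^{-1}B^\top. \tag{B.1}$$

Adding to $\Omega$ a matrix supported on $L\times L$ adds the same block to $P$ and leaves $B,Q$ fixed.

Two lemmas are needed. The first is due to Sullivant et al. (2010).

**Lemma B.1.** For almost every $\Omega\in\mathcal M_H$ and all vertex sets $U,U'$, the rank of $(\Omega^{-1})_{UU'}$ is the smallest size of a vertex set meeting every path from $U$ to $U'$. Single vertices count as paths.

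The second lemma transmits one changed edge down a tree with little loss.

**Lemma B.2.** Let $K\ge108$, $m=255^\ell$ with $\ell\ge1$, and $p\ge4m$. In each group there is a centred Gaussian vector $(Z,V,V^\circ)\in\mathbb R^{p-2m}\times\mathbb R^m\times\mathbb R^m$ with unit variances and the following properties.

(i) $V$ and $V^\circ$ are standard normal, $V^\circ$ is independent of $(Z,V)$, and $\operatorname{Cov}(V\mid Z)=tI_m$ for some $t\ge1/K$.

(ii) For every orthogonal $O$, the differential network of $(Z,OV,V^\circ)$ is block diagonal with blocks $\Delta_Z,\ \delta I_m,\ 0$. Here $\Delta_Z$ does not depend on $O$, and $\delta=c\,m^{-1/2-3/\sqrt K}$.

(iii) If $|O|_\infty\le1/100$, the resulting pair belongs to $\mathcal C(p,K)$.

*Proof.* Put $b=255$, $\beta=\sqrt b$, $\theta=54/K\le1/2$ and $\rho=\sqrt{1-\theta}$. Define

$$S=\begin{pmatrix}1&\rho\sqrt\beta\\ \rho\sqrt\beta&\beta\end{pmatrix},\qquad S(x,y)=\{S^{-1}+\operatorname{Diag}(x,y)\}^{-1}.$$

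Let $u(x,y)$ and $v(x,y)$ be the diagonal entries of $S(x,y)-S$. Their linear parts at zero are $-(x+\rho^2\beta y)$ and $-(\rho^2\beta x+\beta^2y)$. We first solve

$$v(d_{k-1},d_k)+b\,u(d_k,d_{k+1})=0\quad(1\le k\le\ell),\qquad v(d_\ell,d_{\ell+1})=0. \tag{B.2}$$

Near zero, the implicit function theorem solves the last equation with $|d_\ell|\le C|d_{\ell+1}|$. It writes the others as $(d_{k-1},d_k)=\Phi(d_k,d_{k+1})$, where

$$\Phi(0)=0,\qquad \Phi'(0)=\begin{pmatrix}-2\beta/\rho^2&-\beta^2\\1&0\end{pmatrix}.$$

The eigenvalues are $-\beta e^{\pm\phi}$, where $\phi>0$ and $\cosh\phi=\rho^{-2}\le1+2\theta$. Hence $\phi\le2\sqrt\theta<3(\log b)/\sqrt K$, and the spectral radius is below $\Lambda=b^{1/2+3/\sqrt K}$. In a suitable norm, $\|\Phi(w)\|\le\Lambda\|w\|$ near zero. So for every $\eta>0$ there is $c_0>0$, independent of $\ell$, such that (B.2) has a solution with

$$d_{\ell+1}=c_0\Lambda^{-\ell},\qquad \max_k|d_k|\le\eta.$$

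Take a $b$-ary tree with depths $0,\dots,\ell$. Attach independent centred Gaussian pairs $(U_w,V_w)$ to its nodes. At depth $k$, the covariance is $S$ in group $X$ and $S(d_k,d_{k+1})$ in group $Y$. Add an independent $U_*$, with variance $1$ in group $X$ and $1-u(d_0,d_1)$ in group $Y$. Partition these variables, which number at most $3m$, into blocks:

- the top block $(U_*,U_{\rm root})$;
- for each non-leaf $w$, a middle block consisting of $V_w$ and the $U$-variables of its $b$ children;
- the bottom block, consisting of the $m$ variables $V_w$ at the leaves.

Multiply the top and middle blocks by normalized Hadamard matrices of orders $2$ and $256$, and the bottom block by $O$. Before rotation, the variables within a block are independent, and those of the bottom block have equal variances. Each rotated variance is therefore the average variance of its block. By (B.2), the three averages are $1$, $(\beta+b)/256$ and $\beta$ in both groups. Standardize, and append independent standard normal variables to reach dimension $p$. Let $OV$ be the bottom block, $V^\circ$ be $m$ of the appended variables, and $Z$ be the rest.

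Before rotation, the precision difference is diagonal and is constant on every block except the top one. Rotation thus creates at most one edge, of size $O(\eta)$. After standardization the bottom entries equal $\delta=\beta d_{\ell+1}$. This proves (ii), and (D2) for small $\eta$. Property (i) holds with $t=\theta$ in group $X$ and $t=\theta+O(\eta)$ in group $Y$.

Standardization commutes with the block rotations. In group $X$, the eigenvalues are thus $1$ and those of $2\times2$ covariance matrices with correlation $\rho$, variances at least $0.9$ and trace at most $17$. They lie in $[0.45\theta,17]$, so the condition number is below $38/\theta<K$.

Still in group $X$, the correlations are bounded in absolute value as follows:

- within a middle block, by $(\beta-1)/(\beta+b)<0.06$;
- between two blocks joined by a single pair, by $\sqrt\beta/(16\sqrt2)<0.18$;
- between a middle block and the bottom block, by $255|O|_\infty/16<0.16$.

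All other off-diagonal correlations vanish. In group $Y$, the eigenvalues and correlations differ from these by $O(\eta)$, uniformly in $\ell$. Choosing $\eta$ small gives (iii). □

### Proof of Theorem 1.3

We use induction on $p$. Fix a level set $\{F_\Delta=y\}$ and write $\Sigma=\Omega^{-1}$, $\Sigma'=(\Omega+\Delta)^{-1}$. The differential of $F_\Delta$ is $W\mapsto\operatorname{diag}(\Sigma W\Sigma-\Sigma'W\Sigma')$. The orthogonal complement of its image is identified with

$$\mathcal D(\Omega)=\{D\text{ diagonal}:\Sigma D\Sigma=\Sigma'D\Sigma'\}.$$

A space of diagonal matrices of dimension at least two contains a nonzero singular matrix. The level set is therefore covered by three semialgebraic pieces.

*Case 1: $\mathcal D(\Omega)=\{0\}$.* Here $F_\Delta$ is a submersion, so the piece has dimension at most $N-p$. This is the only case when $p=1$.

*Case 2: $\mathcal D(\Omega)$ contains a nonzero singular $D$.* Fix its support $L$, one of finitely many choices, and let $l=|L|\in[1,p-1]$. Use (B.1), with primes for $\Omega+\Delta$. The column space of $\Sigma D\Sigma$ is $\{(x,Bx):x\in\mathbb R^l\}$, so $B'=B$. Consequently

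$$\Delta_{RR}B=-\Delta_{RL},\qquad P'=P+\Delta_{LL}-B^\top\Delta_{RR}B, \tag{B.3}$$

$$F_{\Delta_{RR}}(Q)=y_R-\operatorname{diag}\{B(P'^{-1}-P^{-1})B^\top\}. \tag{B.4}$$

Suppose $\Delta_{RR}$ has rank $r\ge1$. By (B.3), $B$ lies in an affine space of codimension $rl$. Given $(P,B)$, equation (B.4) and the induction hypothesis confine $Q$ to codimension at least $p-l-\epsilon(\Delta_{RR})$. Since $r\ge1+\epsilon(\Delta_{RR})$, the total codimension is at least $p$.

Suppose $\Delta_{RR}=0$. Then $\Delta_{RL}=0$, so $\Delta_{LL}\ne0$ and $\epsilon(\Delta_{LL})=\epsilon(\Delta)$. By induction, the equation $F_{\Delta_{LL}}(P)=y_L$ confines $P$ to codimension at least $l-\epsilon(\Delta)$. Given $P$, (B.4) places each of the $p-l$ rows of $B$ on a level set of a nonzero quadratic form. The total codimension is at least $p-\epsilon(\Delta)$.

*Case 3: $\mathcal D(\Omega)$ is spanned by an invertible $D$.* The differential has rank $p-1$, so the piece has dimension at most $N-p+1$. We may therefore assume $\epsilon(\Delta)=0$.

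Put $E=D^{-1}$, normalized by $E_{11}=1$, and $\bar\Omega=\Omega+\Delta/2$. Inverting $\Sigma D\Sigma=\Sigma'D\Sigma'$ gives

$$\Delta E\bar\Omega+\bar\Omega E\Delta=0. \tag{B.5}$$

For fixed $E$ this is linear in $\bar\Omega$. Suppose it has a positive definite solution $\bar\Omega_0$, and set

$$A=\bar\Omega_0^{-1/2}\Delta E\bar\Omega_0^{1/2},\qquad W=\bar\Omega_0^{-1/2}\bar\Omega\,\bar\Omega_0^{-1/2}.$$

Then $A$ is skew-symmetric, and (B.5) says $AW=WA$. In particular $\Delta$ has even rank $2h$. Let $h_1,h_2,\dots$ be the multiplicities of the eigenvalues of $A$ with positive imaginary part, so that $\sum h_a=h$. A real symmetric matrix commuting with $A$ consists of a symmetric operator on $\ker A$ and a Hermitian operator on each of these eigenspaces. The solutions of (B.5) therefore have codimension

$$\nu=N-\binom{p-2h+1}{2}-\sum_a h_a^2=2hp-2h^2+h-\sum_ah_a^2.$$

Since $E$ has $p-1$ free entries, it suffices that $\nu\ge2p-1$. This holds in three situations:

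- if $h\ge3$, then $p\ge2h$ and $\sum h_a^2\le h^2$ give $\nu-(2p-1)\ge h^2-3h+1>0$;
- if $h=2$ and $p\ge5$, then $\nu\ge4p-10\ge2p-1$;
- if $p=4$ and $h_1=h_2=1$, then $\nu=8$.

Two situations remain, both with $\nu=2p-2$. In each we show that $E$ satisfies a nontrivial homogeneous polynomial equation. Then $E$ ranges over a set of dimension at most $p-2$, and the total codimension is again at least $p$.

If $h=1$, the equation is $\operatorname{tr}(\Delta E)=0$. It is nontrivial because $\Delta$ has rank two and $\epsilon(\Delta)=0$.

If $p=4$ and $h_1=2$, then $(\Delta E)^2$ is a multiple of the identity. This fails for some diagonal $E$. Indeed, choose $\Delta_{jk}\ne0$ and let $E$ be the coordinate projection onto $\{j,k\}$. Then $(\Delta E)^2$ has rank at most two and trace $\|E\Delta E\|_F^2>0$. □

We record a consequence. Let $\mathcal F$ be a semialgebraic family of nonzero symmetric matrices, and let $J\subseteq\{1,\dots,p\}$. Allowing $\Delta$ and the coordinates of $y$ outside $J$ to vary gives

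$$\dim\{\Omega:F_\Delta(\Omega)_J=0\text{ for some }\Delta\in\mathcal F\}\le N-|J|+\dim\mathcal F+\max_{\mathcal F}\epsilon. \tag{B.6}$$

### Proof of Theorem 1.1

Rescaling the variables preserves supports, ranks and equality of variances. By Fubini's theorem, a scale-invariant null set of precision matrices corresponds to a null set of correlation matrices.

(a) Apply (B.6) with $|J|=p$. Almost everywhere, it excludes all nonzero $\Delta_0$ with $s(\Delta_0)\le p-1$ and $\epsilon(\Delta_0)=0$.

If $\epsilon(\Delta_0)=1$, then $\Delta_0$ has rank two and trace zero, so $\Delta_0=xy^\top+yx^\top$. The zero diagonal forces $x$ and $y$ to have disjoint supports, say of sizes $a$ and $a'$. Thus $aa'=s(\Delta_0)\le p-1$. If $a,a'\ge2$, these matrices form a family of dimension at most

$$a+a'-1\le aa'-1\le p-2,$$

which (B.6) also excludes.

Hence $\Delta_0$ vanishes outside one row and column, say the first, and $(\Delta_0)_{11}=0$. Use (B.1) with $L=\{1\}$. Both groups have $P=1$ and the same $Q$, and their vectors $B,B'$ hold the correlations with the first variable. The unit diagonals give $B'_j=\pm B_j$. If $A\subseteq\{2,\dots,p\}$ is the set of reversed coordinates, then

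$$0=(\Delta_0)_{11}=-4\sum_{j\in A,\ k\in\{2,\dots,p\}\setminus A}B_jQ_{jk}B_k.$$

For a nonempty proper $A$, the sum is a nonzero rational function of $\Sigma^X$: take $B,Q$ entrywise positive and standardize. So almost everywhere $B'=\pm B$, as claimed. Conversely, a sign reversal changes at most $p-1$ entries.

(b) In the same coordinates, reverse some but not all entries of $B$. The result is a correlation matrix with $\Delta_0$ supported on the first row and column, so $s(\Delta_0)\le p$. For almost every baseline it is not listed in (a), because reversing any variable other than the first changes $Q$ when $p\ge3$.

(c) Let $G$ be the given set of positions. Consider $\Delta\mapsto\operatorname{diag}\{(\Omega^X+\Delta)^{-1}\}$ on symmetric matrices supported on $G$. Up to nonzero column factors, its Jacobian at zero is

$$[\Sigma^X_{jk}\Sigma^X_{jl}]_{\,j,\ (k,l)\in G}.$$

Evaluate this at the correlation matrix $\Sigma^X_{jk}=\exp\{-(t_j-t_k)^2/2\}$ with $t_j=2^j$. Up to positive row and column factors, it becomes $[\exp\{t_j(t_k+t_l)\}]$. The sums $t_k+t_l$ with $k\le l$ are distinct, and a nonzero real exponential sum with $p$ terms has fewer than $p$ real zeros. So every $p\times p$ minor is nonzero at this point, and hence almost everywhere.

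At such a baseline, the matrices $\Delta$ preserving the unit diagonal form a manifold near zero, whose tangent space is the kernel of the Jacobian. Since $|G|>p$, each column lies in the span of the others. No coordinate therefore vanishes on the whole kernel, and the kernel contains a vector with full support $G$. A curve in the manifold tangent to that vector proves (c). □

### Proof of Theorem 1.2

For each $J$, apply (B.6) to $\mathcal F=\{\Delta:1\le s(\Delta)\le|J|-2\}$. Almost everywhere, preserving the variances in $J$ thus requires $s(\Delta)\ge|J|-1$. This is the stated inequality.

For equality, take $L$ with $2\le|L|\le p$. In (B.1), reverse the sign of one variable in $P$ and keep $B,Q$. Almost everywhere this is a nonzero change. It alters at most $|L|-1$ entries and at most $p-|L|$ variances, so the inequality forces equality in both counts.

Finally, if $\Delta_1\ne\Delta_2$ give the same variances, then $F_{\Delta_2-\Delta_1}(\Omega+\Delta_1)=0$. By Theorem 1.3, this confines $\Omega$ to dimension at most $N-p+1$. The admissible pairs $(\Delta_1,\Delta_2)$ have dimension at most $p-2$, so the union of these sets is null. □

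### Proof of Theorem 2.2

(a) Fix $U$ with $|U|=\kappa+1$, and let $\Sigma=\Omega^{-1}$. We show that $\Omega\mapsto\Sigma_{UU}$ is a submersion almost everywhere on $\mathcal M_H$.

For $u\in U$, let $N_u$ consist of $u$ and its neighbours. A set $Z$ meeting all paths from $U$ to $N_u$ contains $u$. If $|Z|\le\kappa$, choose $v\in U\setminus Z$. Deleting $Z\setminus\{u\}$ leaves $H$ connected, so there is a path from $v$ to $u$ in what remains. Stopped just before $u$, it reaches $N_u$ and avoids $Z$, a contradiction. By Lemma B.1, $\Sigma_{N_uU}$ has full column rank almost everywhere.

The differential of our map is $W\mapsto-(\Sigma W\Sigma)_{UU}$. If a symmetric $A$ is orthogonal to its image, then $\Sigma_{N_uU}A\Sigma_{Uu}=0$ for every $u\in U$. Hence $A\Sigma_{UU}=0$ and $A=0$.

Preimages of null sets under this map are therefore null. So for almost every $\Omega$, all the matrices $(\Sigma_{UU})^{-1}$ satisfy Theorem 1.2 in dimension $\kappa+1$. If $\Delta$ has at most $\kappa+1$ nonzero rows, choose $U$ containing them. By (B.1), $(\Sigma_{UU})^{-1}$ changes by $\Delta_{UU}$ while no variance changes. Thus $s(\Delta)\ge\kappa$.

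(b) Fix a clique $U$ and all entries of $\Omega$ outside $U\times U$. As $\Omega_{UU}$ varies, its translate $P=(\Sigma_{UU})^{-1}$ ranges over all positive definite matrices. By the Schur complement formula, the change $P'-P$ caused by $\Delta$ is a rational function of $\Delta$ that does not involve $\Omega_{UU}$. For $s(\Delta)\le|U|-2$, it lies in a fixed semialgebraic family of dimension at most $|U|-2$. By (B.6) in dimension $|U|$, equality of variances forces $P'=P$ for almost every $P$. Fubini's theorem completes the proof. □

### Proof of Theorem 2.1

A matrix $\Delta$ has at most $2s(\Delta)$ nonzero rows, so Theorem 2.2(a) gives $s^*>\kappa/2$. Reversing all signs on one side of a minimum edge cut gives $s^*\le\kappa'$. For complete $H$ this proves both upper bounds.

Otherwise, let $Z$ be a set of $\kappa$ vertices separating the rest into nonempty sets $A_1,A_2$. Choose $a_i\in A_i$ and put $L=Z\cup\{a_1,a_2\}$. Slightly change the covariance of $a_1$ and $a_2$ in $\Sigma_{LL}$, keeping $B,Q$ in (B.1). By the Markov property, no row of $B$ involves both $a_1$ and $a_2$, so no variance changes. The resulting $\Delta$ is nonzero and supported on $L\times L$. Hence $s^*\le\binom{\kappa+3}{2}$.

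For the two cliques with intersection $Z$, suppose $F_\Delta(\Omega)=0$ and $0<s(\Delta)<\binom{\kappa+2}{2}$. By Theorem 2.2(b), the covariances within both cliques are unchanged. The rows of $\Sigma\Delta(\Omega+\Delta)^{-1}$ indexed by $Z$ therefore vanish, and $\Sigma_{Z\cdot}\Delta=0$.

By Lemma B.1, any $\kappa$ columns of $\Sigma_{Z\cdot}$ are independent almost everywhere. Each nonzero column of $\Delta$ thus has at least $\kappa+1$ nonzero entries, and by symmetry there are at least $\kappa+1$ such columns. If there are exactly $\kappa+1$, they form a full block and $s(\Delta)=\binom{\kappa+2}{2}$. If there are more, $s(\Delta)\ge(\kappa+2)(\kappa+1)/2$. Both cases are contradictions. □

### Proof of Theorem 3.3

Write $\Delta_0=B+\operatorname{Diag}(d)$, where $B$ has zero diagonal and $|B|_1\le2$. Let $\mu\le K$ be the larger of the top eigenvalues of $\Sigma^X$ and $\Sigma^Y$. Every column of either matrix has squared length at most $\mu$. By the Cauchy–Schwarz inequality,

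$$|\Sigma^X_{\cdot j}\circ\Sigma^Y_{\cdot k}|_1\le\mu\quad\text{for all }j,k. \tag{B.7}$$

Set $A=(\Sigma^X\circ\Sigma^Y)/\mu$. The Schur product theorem places its spectrum in $[1/K,1]$, and (B.7) gives $\|A\|_1\le1$. By (A.1), $Ad=-\operatorname{diag}(\Sigma^XB\Sigma^Y)/\mu$. Hence $|Ad|_1\le2$ and $|d|_2\le2K$.

We approximate $A^{-1}$ by a polynomial, as Demko et al. (1984) do for band matrices. With $T_k$ the Chebyshev polynomial, let

$$f(x)=T_k\Big(\frac{K+1-2Kx}{K-1}\Big)\Big/T_k\Big(\frac{K+1}{K-1}\Big)=1-xg(x).$$

Then $|f|\le2e^{-2k/\sqrt K}$ on $[1/K,1]$. All roots of $f$ are positive, so its absolute coefficients sum to

$$f(-1)\le\{2(3K+1)/(K-1)\}^k\le7^k\le e^{2k}.$$

Take $k=\lceil\frac12\log M\rceil$. In the identity $d=g(A)Ad+f(A)d$, we have

$$|g(A)Ad|_1\le2e^2M,\qquad |f(A)d|_2\le4KM^{-1/\sqrt K}.$$

Obtain $z$ from $f(A)d$ by setting to zero the entries larger in absolute value than $\tau=M^{-1-2/\sqrt K}$. Their absolute sum is at most $|f(A)d|_2^2/\tau\le16K^2M$. Therefore $|\Delta_1|_1\le2+2e^2M+16K^2M\le17K^2M$. □

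### Proof of Theorem 3.1

(a) Let $m$ be the smallest power of $255$ with $m\ge C_1n^2$, where $C_1$ is large and depends only on $K$. For $p\ge4m$, use Lemma B.2 with $O$ Haar distributed. Independently draw $\xi$ uniformly from $\{0,1\}^m$. In both groups, exchange the $j$th coordinates of $OV$ and $V^\circ$ whenever $\xi_j=1$. The differential network $\Delta(\xi)$ does not depend on $O$, and

$$\|\Delta(\xi)-\Delta(\xi')\|_F^2=2\delta^2|\xi-\xi'|_0. \tag{B.8}$$

Stack the $2n$ observations of $Z$ and $V$ as the rows of $\mathbf Z$ and $\mathbf V$. Let $P_\xi$ be the law of the data given $\xi$, averaged over $O$. Let $P_*$ keep the law of $\mathbf Z$ and make all other entries independent standard normal, independent of $\mathbf Z$. Since $P_*$ is invariant under the exchanges, the mutual information satisfies

$$I(\xi;\text{data})\le E_\xi\,\mathrm{KL}(P_\xi\,\|\,P_*)=I(\mathbf Z;\mathbf VO^\top)\le I(\mathbf Z;\mathbf V\mathbf V^\top).$$

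The last step holds because the law of $\mathbf VO^\top$ given $(\mathbf Z,\mathbf V)$ depends only on $\mathbf V\mathbf V^\top$. Eldan (2015) uses a similar reduction by rotational invariance.

Write $\mathbf V\mathbf V^\top=TT^\top$ in Cholesky form, and let $G_i=(T_{i1},\dots,T_{i,i-1},T_{ii}^2)$. The first $i-1$ entries of $G_i$ are the coordinates of row $i$ of $\mathbf V$ in the Gram–Schmidt basis of the earlier rows. They are standard normal. The last entry is nonnegative with mean at most $m$. The differential entropy thus satisfies

$$h(G_i)\le\tfrac{i-1}{2}\log(2\pi e)+\log(em).$$

Now condition on $\mathbf Z$ and the earlier rows of $\mathbf V$. By Lemma B.2(i), the first $i-1$ entries are Gaussian with covariance $tI$, where $t\ge1/K$. The last is independent of them and equals $t$ times a noncentral chi-squared variable with at least three degrees of freedom. That variable has a central $\chi^2_2$ as an independent summand, so its density is at most $1/2$. Since conditioning reduces entropy,

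$$h(G_i\mid\mathbf Z,G_1,\dots,G_{i-1})\ge\tfrac{i-1}{2}\log(2\pi e/K)+\log(2/K).$$

Summing over $i\le2n$ gives, for large $C_1$,

$$I(\xi;\text{data})\le n^2\log K+2n\log(eKm)\le m/64.$$

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ points. Let $\widehat\xi$ minimize $\|\widehat\Delta-\Delta(\cdot)\|_F$. Fano's inequality gives

$$P(|\widehat\xi-\xi|_0\le m/4)\le\frac{m/64+\log2}{m/8}\le\frac14.$$

By (B.8) and the triangle inequality, with probability at least $3/4$,

$$\|\widehat\Delta-\Delta(\xi)\|_F\ge\delta\sqrt{m/8}\ge c\,n^{-6/\sqrt K}.$$

The spherical cap bound gives, for large $m$,

$$P(|O|_\infty>1/100)\le2m^2e^{-m/20000}\le1/4. \tag{B.9}$$

Hence some fixed $(O,\xi)$ with $|O|_\infty\le1/100$ has error probability at least $1/2$. By Lemma B.2(iii), its pair lies in $\mathcal C(p,K)$.

(b) Let $\lambda=\sqrt{\log p/n}$ and $M=\lambda^{-1/3}$. Let $\widehat S^X,\widehat S^Y$ have entries $\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau_{jk}$ is Kendall's tau. With probability at least $1-4p^{-2}$, both are entrywise within $C\lambda$ of their targets (He et al., 2018, Lemma 3.6 of the supplement). Define

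$$\widetilde\Delta\in\arg\min\big\{|\widehat S^XB\widehat S^Y-\widehat S^X+\widehat S^Y|_\infty:\ B=B^\top,\ |B|_1\le17K^2M\big\}.$$

On this event, the objective at every feasible $B$ is within $CM\lambda$ of $|\Sigma^X(B-\Delta_0)\Sigma^Y|_\infty$. The matrix $\Delta_1$ of Theorem 3.3 is feasible, and (B.7) gives $|\Sigma^X\operatorname{Diag}(z)\Sigma^Y|_\infty\le K|z|_\infty$. Hence $W=\widetilde\Delta-\Delta_1$ satisfies

$$|\Sigma^XW\Sigma^Y|_\infty\le C(M\lambda+M^{-1-2/\sqrt K}).$$

Both correlation matrices have smallest eigenvalue at least $1/K$, so

$$K^{-2}\|W\|_F^2\le\operatorname{tr}(W\Sigma^XW\Sigma^Y)\le|W|_1\,|\Sigma^XW\Sigma^Y|_\infty\le C\big(\lambda^{1/3}+\lambda^{2/(3\sqrt K)}\big).$$

It follows that $\|\widetilde\Delta-\Delta_0\|_F\le\|W\|_F+|z|_2\le C\lambda^{1/(3\sqrt K)}$. □

### Proof of Theorem 3.2

For the lower bound, let $m$ be the largest power of $255$ not exceeding $p/4$. By (B.9), an orthogonal $O$ with $|O|_\infty\le1/100$ exists when $p\ge C$. Lemma B.2 then gives $|\Delta_0|_1\ge m\delta\ge c\,p^{1/2-3/\sqrt K}$.

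For the upper bound, Theorem 3.3 gives $|\Delta_0|_1\le C(M+\sqrt p\,M^{-1/\sqrt K})$. The two terms are equal at $M=p^{1/2-1/(2\sqrt K+2)}$, which is at most $p^{1/2-1/(3\sqrt K)}$. □
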